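\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hq}{\hat{q}}
\newcommand{\plug}{q_{\hat{\theta},1}}

\begin{document}

\begin{center}
\textbf{A Rao--Blackwell Theorem for Predictive Density Estimation\\ under $\alpha$-divergence Loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
The density of $Y\sim N_d(\theta,\sigma_Y^2I_d)$ is to be estimated from $X\sim N_d(\theta,\sigma_X^2I_d)$, with known variances, under $\alpha$-divergence loss with $|\alpha|<1$. We construct an explicit operation that lowers the risk of a positive predictive density at every $\theta$, unless the density has a product form shared by all Bayes rules. In particular, it improves the plug-in density of every non-constant estimator and every variance expansion around a non-affine estimator. For plug-in densities, a second construction comes with a guaranteed gain. For nonexpansive estimators, this gain has a lower bound that does not involve the dimension. For posterior means of compactly supported priors, both constructions achieve, to leading order as $\sigma_Y^2\to\infty$, the largest possible reduction in Bayes risk. We also show that proper Bayes improvements exist on any closed parameter space where L'Moudden and Marchand's condition for variance expansion holds.}

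\section{Introduction}

Let $X\sim N_d(\theta,\sigma_X^2I_d)$ and $Y\sim N_d(\theta,\sigma_Y^2I_d)$ be independent, with known variances, and set $r=\sigma_X^2/\sigma_Y^2$. A predictive density $\hq(\cdot\,;X)$ estimates the density $q(\cdot|\theta)$ of $Y$. For $|\alpha|<1$, write
$$\beta=\frac{1+\alpha}{2},\qquad \lambda=\frac{1-\alpha}{2},\qquad \kappa=\frac{\beta\lambda}{2}.$$
The $\alpha$-divergence risk of $\hq$ is
\begin{equation}\label{risk}
R_\alpha(\theta,\hq)=\frac{1-A(\theta,\hq)}{2\kappa},\qquad
A(\theta,\hq)=\E_\theta\int_{\R^d}\hq(y;X)^\beta\,q(y|\theta)^\lambda\,dy .
\end{equation}
We call $A\in[0,1]$ the affinity. The case $\alpha=0$ is Hellinger loss up to a constant, and Kullback--Leibler loss arises as $\alpha\to-1$.

Given a measurable estimator $\hth$, let $q_{\hth,c}\sim N_d(\hth(X),c^2\sigma_Y^2I_d)$. L'Moudden and Marchand (2018) proved that the plug-in density $\plug$ is dominated on a parameter space $\Theta$ by expansions $q_{\hth,c}$ with $c$ in an interval $(1,c_0]$, provided that
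\begin{equation}\label{eps}
\epsilon=\inf_{\theta\in\Theta}\E_\theta\big(Ze^{-\kappa Z}\big)>0,\qquad Z=\|\hth(X)-\theta\|^2/\sigma_Y^2 .
\end{equation}
They ended by asking for Bayesian improvements. Two other questions arise from their work: is there a general method for repairing a plug-in density, and how much can a repair gain? Expansion by a constant answers neither. For some estimators no $c$ works, and in high dimension even the best $c$ can miss nearly all of the available gain (Examples \ref{ex2} and \ref{ex3}). We obtain the following for every $d$ and every $\alpha\in(-1,1)$.

\begin{enumerate}
\item[\bf (i)] A positive predictive density $\hq$ has an explicit Rao--Blackwell version $\hq^{RB}$. Its risk is strictly smaller at every $\theta\in\R^d$, unless
\begin{equation}\label{product}
\hq(y;x)=a(x)\,g(x+\lambda ry)\,q(y|0)\quad\hbox{for a.e. }(x,y)
\end{equation}
for some functions $a$ and $g$ (Theorem \ref{RB}). This covers the plug-in density of every non-constant estimator, with no moment or smoothness condition. It also covers the expansions $q_{\hth,c}$ themselves when $\hth$ is not affine.
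\item[\bf (ii)] The affinity of a plug-in density can be multiplied, at all $\theta$ simultaneously, by at least the exponential of an integrated conditional variance of $\hth$ (Theorem \ref{gain}). For nonexpansive estimators, such as least squares with a convex constraint or penalty, this yields a dimension-free bound (Corollary \ref{dof}).
\item[\bf (iii)] For the posterior mean of a compactly supported prior, the gains in (i) and (ii) match that of the Bayes predictive density, on average over the prior and to leading order as $r\to0$ (Theorem \ref{opt}).
\item[\bf (iv)] If $\Theta$ is closed and (\ref{eps}) holds, an admissible proper Bayes predictive density dominates $\plug$ (Theorem \ref{bayes}).
\end{enumerate}

Since $X$ is minimal sufficient, there seems at first to be nothing to average over. However, $Y$ can be represented as the endpoint of a Brownian path and predicted one increment at a time. Partway along the path, a plug-in density still uses $X$ alone, and so it ignores information. For $|\alpha|<1$ the usual sufficiency argument does not apply, because the loss is neither additive over increments nor convex in the estimate. We instead condition on a statistic that discounts the path by the factor $\lambda$, using weights that record the earlier predictions.

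The comparison of plug-in and Bayes densities goes back to Aitchison (1975). Variance expansion was developed for Kullback--Leibler loss by Fourdrinier et al.\ (2011), and Komaki (1996) gave asymptotic corrections for efficient estimators. For $\alpha$-divergence, Corcuera and Giummol\`e (1999) derived the Bayes rules, while Ghosh, Mergel and Datta (2008) and Maruyama and Ohnishi (2016) improved on the best equivariant density. The class (\ref{product}) appears in the last paper as an extension of the Bayes rules.

Several of our tools are borrowed. The description of a density by a drift is due to F\"ollmer (1985). Brown, George and Xu (2008) wrote Kullback--Leibler risk differences of Bayes rules as integrals of quadratic risk differences. Lemma \ref{mimic} is a weighted form of the mimicking principle of Gy\"ongy (1986); see also Brunick and Shreve (2013). The proof of Theorem \ref{bayes} adds a penalty to a minimization that Komaki (2011) and Kamiya (2026) used for finite sample spaces.

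Section 2 starts with the Brownian representation. Subsection 2.1 illustrates the idea in the simpler Kullback--Leibler case. Subsections 2.2 to 2.5 establish (i) to (iv), and Subsection 2.6 contains examples. The more technical arguments are in the Appendix.

\section{Main results}

The risk is invariant under rescaling, so we take $\sigma_X^2=1$ and $\sigma_Y^2=1/r$. We write $\phi$ for the $N_d(0,I_d)$ density and $\nabla\hth$ for the Jacobian matrix $(\partial_j\hth_i)$. Matrix norms are Frobenius norms unless stated otherwise. ``Constant'' and ``affine'' are meant almost everywhere, and $C$ denotes a constant that may change from line to line.

Under a reference measure $P$, with expectation $\E$, let $X\sim N_d(0,I_d)$ and let $(B_t)$ be an independent standard Brownian motion in $\R^d$. We use the augmented filtration generated by $X$ and $B$, and set
$$Y=B_r/r,\qquad W_t=X+\lambda B_t,\qquad e_\theta=\exp\{\theta\cdot W_r-(1+\lambda r)\|\theta\|^2/2\}.$$
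A \emph{drift} is a progressively measurable process $u$ with $\int_0^r\|u_t\|^2dt<\infty$ a.s. For a drift $u$, define
$$\cE_t(u)=\exp\Big\{\int_0^tu_s\cdot dB_s-\frac12\int_0^t\|u_s\|^2ds\Big\}$$
and the predictive density
\begin{equation}\label{qu}
q_u(y;x)=q(y|0)\,\frac{\E[\cE_r(u)\,|\,X=x,Y=y]}{\E[\cE_r(u)\,|\,X=x]}.
\end{equation}
If $\cE(u)$ is a martingale, Girsanov's theorem identifies $q_u$ as the density of $B_r/r$ when $B$ is given the drift $u$. In general $\cE(u)$ is a supermartingale, so the denominator lies in $(0,1]$.

\begin{lemma}\label{rep}
Let $|\alpha|<1$.
\begin{enumerate}
\item[\bf (a)] For every drift $u$ and every $\theta$, $A(\theta,q_u)\ge\E[e_\theta\,\cE_r(u)^\beta]$.
\item[\bf (b)] Let $\hq$ be a positive predictive density. Put $n_r(x,z)=\hq(z/r;x)/q(z/r|0)$ and $n_t(x,z)=\E\,n_r(x,z+B_{r-t})$. Then $u_t=\nabla_z\log n_t(X,B_t)$, $0<t<r$, is a drift, $q_u=\hq$, and equality holds in (a).
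\end{enumerate}
\end{lemma}
{\bf Proof.} We have $e_\theta=\{\phi(X-\theta)/\phi(X)\}\{q(Y|\theta)/q(Y|0)\}^\lambda$. Hence any predictive density satisfies $A(\theta,\hq)=\E[e_\theta\{\hq(Y;X)/q(Y|0)\}^\beta]$. Part (a) follows by dropping the denominator in (\ref{qu}) and applying Jensen's inequality given $(X,Y)$.

For (b), $n_r(x,\cdot)$ is integrable against $N_d(0,rI_d)$, so $n_t(x,z)$ is smooth in $(t,z)$ for $0<t<r$. The process $n_t(X,B_t)$ is a continuous martingale on $[0,r]$. It starts at $1$ and has a positive terminal value, so it stays positive. By It\^o's formula it equals $\cE_t(u)$. Thus $\cE_r(u)=\hq(Y;X)/q(Y|0)$, which gives the claims. \qed

\medskip
We call the process in (b) the drift of $\hq$. The drift of $\plug$ is $u_t=\hth(X)$.

\subsection{Case of Kullback--Leibler loss}

In this subsection only, $\lambda=1$ and the risk is $R_{-1}(\theta,\hq)=\E_\theta\log\{q(Y|\theta)/\hq(Y;X)\}$. Let $b(\theta)$ be the bias of $\hth$ and $V(\theta)$ the trace of its covariance matrix. The plug-in density has risk $\frac r2\{\|b(\theta)\|^2+V(\theta)\}$.

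\begin{theorem}\label{KL}
Suppose that $\E_\theta\|\hth(X)\|^2<\infty$ for all $\theta$, and let $\mu_t=\E[\hth(X)|W_t]$. Then, for all $\theta$,
$$R_{-1}(\theta,q_\mu)\le\frac r2\Big\{\|b(\theta)\|^2+\frac{\log(1+r)}{r}\,V(\theta)\Big\}.$$
No construction achieves a smaller factor than $\log(1+r)/r$ for all estimators.
\end{theorem}
{\bf Proof.} Let $P_\theta$ have density $\exp\{\theta\cdot(X+B_r)-(1+r)\|\theta\|^2/2\}$ with respect to $P$. Then $X$ has mean $\theta$ and $B$ has drift $\theta$ on $[0,r]$. The law of the path given $(X,Y)$ is free of $\theta$, so Jensen's inequality gives
$$R_{-1}(\theta,q_\mu)\le\E_\theta\log\frac{\cE_r(\theta)}{\cE_r(\mu)}=\frac12\int_0^r\E_\theta\|\mu_t-\theta\|^2dt .$$
The law of $X$ given $W_t$ is also free of $\theta$, so $\mu_t$ has bias $b(\theta)$. Corresponding coordinates of $X$ and $W_t$ have squared correlation $1/(1+t)$. Conditioning therefore multiplies the variance of the $k$th Hermite component of $\hth$ by $(1+t)^{-k}$. It follows that $\E_\theta\|\mu_t-\theta\|^2\le\|b(\theta)\|^2+V(\theta)/(1+t)$, and integration gives the bound. For $\hth(X)=X$ the bound equals $\frac d2\log(1+r)$, which is the minimax risk (Liang and Barron, 2004). \qed

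\subsection{General predictive densities for $|\alpha|<1$}

From now on $|\alpha|<1$. Given a positive integrable process $K$, define the weighted conditional mean
$$\langle\xi\rangle_t=\frac{\E[K_t\,\xi\,|\,W_t]}{\E[K_t\,|\,W_t]}.$$
When $\xi$ is a process, we condition on $(t,W_t)$ under the measure $dt\otimes P$. The result is then a Borel function of $(t,W_t)$.

\begin{lemma}\label{mimic}
Let $u$ be a drift and let $\gamma\ge0$ be progressively measurable. Assume that both are bounded, or that $\gamma=0$. With the weights $K_t=\cE_t(u)^\beta\exp(\kappa\int_0^t\gamma_s\,ds)$, set
$$\mu_t=\langle u_t\rangle_t,\qquad v_t=\langle\|u_t-\mu_t\|^2\rangle_t,\qquad\bar\gamma_t=\langle\gamma_t\rangle_t .$$
Then $\mu$ is a drift, $\int_0^rv_t\,dt<\infty$ a.s., and for every Borel $f\ge0$,
\begin{equation}\label{identity}
\E[f(W_r)K_r]=\E\Big[f(W_r)\,\cE_r(\mu)^\beta\exp\Big\{\kappa\int_0^r(\bar\gamma_t-v_t)\,dt\Big\}\Big].
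\end{equation}
\end{lemma}
{\bf Proof.} We treat the bounded case here and the other case in the Appendix. Put
$$K'_t=\cE_t(\mu)^\beta\exp\Big\{\kappa\int_0^t(\bar\gamma_s-v_s)ds\Big\},\qquad h_t=\kappa\langle\gamma_t-\|u_t\|^2\rangle_t=\kappa(\bar\gamma_t-v_t-\|\mu_t\|^2).$$
By It\^o's formula,
$$dK_t=K_t\{\beta u_t\cdot dB_t+\kappa(\gamma_t-\|u_t\|^2)dt\},\qquad dK'_t=K'_t\{\beta\mu_t\cdot dB_t+h_t\,dt\}.$$
Fix $t\le r$ and a smooth, compactly supported $f$ with $|f|\le1$. Let $F(s,w)=\E f(w+\lambda B_{t-s})$. Apply It\^o's formula to $K_sF(s,W_s)$, take expectations, and condition the integrand on $W_s$. This gives
$$\E[K_tf(W_t)]=\E F(0,X)+\int_0^t\E\big[K_s\{\beta\lambda\,\mu_s\cdot\nabla F(s,W_s)+h_sF(s,W_s)\}\big]ds .$$
The same equation holds with $K'$ in place of $K$. The term in braces is a function of $(s,W_s)$ bounded by $C(t-s)^{-1/2}$, with $C$ independent of $f$.

Let $\Delta(t)=\sup_f|\E[(K_t-K'_t)f(W_t)]|$. This is the total variation norm of a signed measure on $\R^d$, and it is bounded on $[0,r]$. Subtracting the two equations gives
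$$\Delta(t)\le C\int_0^t(t-s)^{-1/2}\Delta(s)\,ds .$$
Hence $\sup_te^{-Lt}\Delta(t)\le CL^{-1/2}\sup_te^{-Lt}\Delta(t)$ for every $L>0$. Taking $L$ large shows that $\Delta=0$, which is (\ref{identity}). \qed

\medskip
The identity is useful because $\theta$ enters the affinity only through $e_\theta$, which is a function of $W_r$. One construction therefore serves all $\theta$.

\begin{theorem}\label{RB}
Let $|\alpha|<1$, and let $\hq$ be a positive predictive density with drift $u$. Define
\begin{equation}\label{mu}
\mu_t=\frac{\E[\cE_t(u)^\beta u_t\,|\,W_t]}{\E[\cE_t(u)^\beta\,|\,W_t]},\qquad \hq^{RB}=q_\mu .
\end{equation}
If $\hq$ has the form (\ref{product}), then $\hq^{RB}=\hq$. Otherwise,
$$R_\alpha(\theta,\hq^{RB})<R_\alpha(\theta,\hq)\quad\hbox{for every }\theta\in\R^d .$$
\end{theorem}
{\bf Proof.} {\bf (I)} Lemma \ref{rep}, and Lemma \ref{mimic} with $\gamma=0$, give
\begin{equation}\label{chain}
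A(\theta,\hq)=\E\Big[e_\theta\,\cE_r(\mu)^\beta e^{-\kappa\int_0^rv_tdt}\Big]\le\E[e_\theta\,\cE_r(\mu)^\beta]\le A(\theta,\hq^{RB}).
\end{equation}

{\bf (II)} Suppose that the two risks agree at some $\theta$. Then $v=0$, and so $u=\mu$, a.e.\ for $dt\otimes P$. Put $G_t(x,w)=n_t(x,(w-x)/\lambda)$. The pair $(X,W_t)$ has a positive density. Thus, for a.e.\ $t$, the gradient $\nabla_w\log G_t(x,w)$ agrees a.e.\ with a function of $w$ alone. Since $G_t$ is smooth in $w$, we get, for a.e.\ $(x,x')$ and all $w,w'$,
$$G_t(x,w)\,G_t(x',w')=G_t(x,w')\,G_t(x',w).$$
Let $t\uparrow r$ along a sequence of such times. The Gaussian convolutions $n_t(x,\cdot)$ converge to $n_r(x,\cdot)$ at its Lebesgue points. The identity therefore holds for $G_r$ at a.e.\ $(x,x',w,w')$. Fixing a suitable $(x',w')$ gives $G_r(x,w)=a(x)g(w)$ a.e., which is (\ref{product}).

{\bf (III)} Conversely, (\ref{product}) gives $n_t(x,z)=a(x)\,\E g(x+\lambda z+\lambda B_{r-t})$. Then $u_t$ is a function of $(t,W_t)$, so $\mu=u$. \qed

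\medskip
The Bayes density for a prior $\pi$ is proportional in $y$ to $\{\int q(y|\theta)^\lambda\phi(x-\theta)\pi(d\theta)\}^{1/\lambda}$, so it has the form (\ref{product}). Very few normal predictive densities do.

\begin{corollary}\label{normal}
Let $\hq\sim N_d(\hth(X),\Sigma(X))$, with $\Sigma(x)$ positive definite. Then $\hq^{RB}$ has strictly smaller risk at every $\theta$, unless $\hth(x)=\Gamma x+x_0$ and $\Sigma(x)=r^{-1}I_d+\lambda\Gamma$ a.e.\ for a fixed symmetric matrix $\Gamma$ and a fixed vector $x_0$. In particular, the improvement is strict for $\plug$ whenever $\hth$ is not constant, and for every $q_{\hth,c}$ whenever $\hth$ is not affine.
\end{corollary}
{\bf Proof.} Suppose that (\ref{product}) holds. Fixing a suitable $x$ shows that $\log g(w)$ equals a.e.\ a quadratic $\frac12w^\top Hw+h\cdot w+\hbox{const}$. Comparing coefficients of $y$ gives, for a.e.\ $x$,
$$rI_d-\Sigma(x)^{-1}=\lambda^2r^2H,\qquad\Sigma(x)^{-1}\hth(x)=\lambda r(Hx+h).$$
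So $\Sigma$ is constant, and $\hth$ is affine with slope $\Gamma=\lambda r\Sigma H=(\Sigma-r^{-1}I_d)/\lambda$. \qed

\begin{remark}\label{explicit}
For $\plug$, write $N_t=\cE_t(\hth(X))$. Then $N_t^\beta=e^{-\kappa t\|\hth(X)\|^2}\cE_t(\beta\hth(X))$. Hence (\ref{mu}) becomes $\mu_t=\mu(t,W_t)$, where
\begin{equation}\label{omega}
\begin{aligned}
\mu(t,w)&=\frac{\int\hth(x)\,\omega_t(x,w)\,dx}{\int\omega_t(x,w)\,dx},\\
\omega_t(x,w)&=\phi(x)\,e^{-\kappa t\|\hth(x)\|^2}\,\phi\Big(\frac{w-x-\beta\lambda t\,\hth(x)}{\lambda\sqrt t}\Big).
\end{aligned}
\end{equation}
When $\cE(\mu)$ is a martingale, for instance when $\hth$ is bounded, the improved density at $X=x$ is that of $U_r/r$, where
$$dU_t=\mu(t,x+\lambda U_t)\,dt+dB_t,\qquad U_0=0 .$$
The construction involves no tuning constant and no infimum over $\Theta$. Since the improvement holds at every $\theta$, it holds on every restricted parameter space.
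\end{remark}

\subsection{Size of the gain for plug-in densities}

Let $Q_\theta$ have density $e_\theta N_r^\beta/A(\theta,\plug)$ with respect to $P$. Completing the square shows that, under $Q_\theta$,
\begin{equation}\label{tilt}
\begin{gathered}
X\hbox{ has density proportional to }\phi(x-\theta)\,e^{-\kappa r\|\hth(x)-\theta\|^2},\\
W_t=X+\beta\lambda t\,\hth(X)+\lambda^2t\,\theta+\lambda\sqrt t\,\zeta,
\end{gathered}
\end{equation}
where, for each $t\le r$, $\zeta\sim N_d(0,I_d)$ is independent of $X$. Define
$$m_\theta(t)=\E_{Q_\theta}\big\|\hth(X)-\E_{Q_\theta}[\hth(X)\,|\,W_t]\big\|^2 .$$
This is finite for every estimator, because of the exponential factor in (\ref{tilt}). It is positive for $t>0$ if $\hth$ is not constant, because $(X,W_t)$ has a positive density.

\begin{theorem}\label{gain}
Let $|\alpha|<1$. For every measurable estimator $\hth$, there is a predictive density $\hq^{\,\circ}$ such that
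\begin{equation}\label{gainbound}
A(\theta,\hq^{\,\circ})\ \ge\ A(\theta,\plug)\,\exp\Big\{\kappa\int_0^rm_\theta(t)\,dt\Big\}\quad\hbox{for all }\theta\in\R^d .
\end{equation}
\end{theorem}
{\bf Proof.} The conditional mean under $Q_\theta$ depends on $\theta$ and so cannot serve as a drift. We instead feed the accumulated gain back into the weights, which leads to a fixed point equation free of $\theta$.

{\bf (I)} Suppose first that $\|\hth\|\le M$. Consider the processes $\mu_t=\mu(t,W_t)$ with $\|\mu_t\|\le M$. Up to null sets, they form a complete metric space for the distance
$$\int_0^re^{-Lt}\,\E[N_t^\beta\|\mu_t-\nu_t\|]\,dt .$$
Define
$$K_t^\mu=N_t^\beta\exp\Big\{\kappa\int_0^t\|\hth(X)-\mu_s\|^2ds\Big\},\qquad(T\mu)_t=\frac{\E[K_t^\mu\,\hth(X)|W_t]}{\E[K_t^\mu|W_t]} .$$
The map $T$ sends the space into itself. Since $\E[K_t^\nu\{\hth(X)-(T\nu)_t\}|W_t]=0$,
$$\E[K_t^\mu|W_t]\,\{(T\mu)_t-(T\nu)_t\}=\E\big[(K_t^\mu-K_t^\nu)\{\hth(X)-(T\nu)_t\}\,\big|\,W_t\big].$$
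We have $K_t^\mu\ge N_t^\beta$ and $|K^\mu_t-K^\nu_t|\le CN_t^\beta\int_0^t\|\mu_s-\nu_s\|ds$. Also, $N^\beta$ is a supermartingale. Therefore
$$\E[N_t^\beta\|(T\mu)_t-(T\nu)_t\|]\le2M\,\E|K_t^\mu-K_t^\nu|\le C\int_0^t\E[N_s^\beta\|\mu_s-\nu_s\|]\,ds .$$
For $L>C$, the map $T$ is a contraction. Let $\mu$ be its fixed point and set $\hq^{\,\circ}=q_\mu$.

{\bf (II)} Apply Lemma \ref{mimic} with $u_t=\hth(X)$ and $\gamma_t=\|\hth(X)-\mu_t\|^2$. The fixed point equation says that $\langle u_t\rangle_t=\mu_t$, and hence $\bar\gamma=v$. With Lemma \ref{rep}(a), we obtain
\begin{align*}
A(\theta,\hq^{\,\circ})&\ge\E[e_\theta\,\cE_r(\mu)^\beta]=\E[e_\theta K_r^\mu]\\
&=A(\theta,\plug)\;\E_{Q_\theta}\exp\Big\{\kappa\int_0^r\|\hth(X)-\mu(t,W_t)\|^2dt\Big\}.
\end{align*}
Whatever the function $\mu$ is, $\E_{Q_\theta}\|\hth(X)-\mu(t,W_t)\|^2\ge m_\theta(t)$. Jensen's inequality now gives (\ref{gainbound}).

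{\bf (III)} For general $\hth$, let $\chi_n$ be the indicator of $\{\|\hth\|\le n\}$. Let $\hq_n$ be the density just constructed for the estimator $\chi_n\hth$. The functions $\hq_n^\beta$ belong to
$$\Big\{g\ge0:\ \int g(x,y)^{1/\beta}dy\le1\hbox{ for a.e. }x\Big\}.$$
This is a bounded, closed, convex subset of the reflexive space $L^{1/\beta}(\phi(x)\,dx\,dy)$. A subsequence therefore converges weakly to some $g$ in the set. Add a multiple of $q(\cdot|0)$ to $g(x,\cdot)^{1/\beta}$ to obtain a probability density $\hq^{\,\circ}(\cdot\,;x)$. For each $\theta$, the function $q(y|\theta)^\lambda\phi(x-\theta)/\phi(x)$ lies in the dual space $L^{1/\lambda}$. Thus $A(\theta,\hq^{\,\circ})\ge\lim A(\theta,\hq_n)$ along the subsequence, for all $\theta$.

Fix $\theta$, and let $A_n$ and $m_n(t)$ be the plug-in affinity and conditional variance for $\chi_n\hth$. Dominated convergence gives $A_n\to A(\theta,\plug)$. The two plug-in densities agree when $\chi_n=1$, so
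$$A_n\,m_n(t)\ge A(\theta,\plug)\,\inf_\psi\E_{Q_\theta}\big[\chi_n\|\hth(X)-\psi(W_t)\|^2\big].$$
The minimizer is $\E_{Q_\theta}[\chi_n\hth|W_t]/\E_{Q_\theta}[\chi_n|W_t]$, which converges a.s.\ to $\E_{Q_\theta}[\hth|W_t]$. Fatou's lemma gives $\liminf m_n(t)\ge m_\theta(t)$. A second application of Fatou's lemma, in $t$, completes the proof. \qed

\medskip
Call $\hth$ nonexpansive if $\|\hth(x)-\hth(x')\|\le\|x-x'\|$ for all $x,x'$. Maximum likelihood estimators over closed convex sets are nonexpansive, as are least squares estimators with a convex penalty.

\begin{corollary}\label{dof}
Let $\hth$ be nonexpansive. Put $S=\E_\theta\|\hth(X)-\theta\|^2$ and $D=\|\E_{Q_\theta}\nabla\hth(X)\|^2$. At every $\theta$ with $D>0$,
$$\log\frac{A(\theta,\hq^{\,\circ})}{A(\theta,\plug)}\ \ge\ \frac{\beta\lambda^3r^2}{4}\cdot\frac{D^2}{(1+\lambda r)^2D+\beta^2\lambda^4r^3S}\,.$$
\end{corollary}
{\bf Proof.} See the Appendix.

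\medskip
The quantity $D$ measures degrees of freedom; for an orthogonal projection it is the rank. For fixed $\alpha$ and $r$, the gain in log affinity is thus at least a fixed multiple of $D$ whenever the squared error risk $S$ is of order $D$, however large $d$ may be.

\subsection{Optimality for small $r$}

Small $r$ corresponds to a past sample much larger than the future one. A poor estimator can of course be improved by changing the estimate itself. To isolate the cost of plugging in, we therefore test our constructions on posterior means. In this subsection $\sigma_X^2=1$ and $\hth$ stay fixed as $r\to0$.

\begin{theorem}\label{opt}
Let $|\alpha|<1$, and let $\hq$ be either $\plug^{RB}$ or $\hq^{\,\circ}$.
\begin{enumerate}
\item[\bf (a)] If $\hth$ is bounded and has a bounded continuous derivative, then for every $\theta$,
$$\liminf_{r\to0}\ r^{-2}\{R_\alpha(\theta,\plug)-R_\alpha(\theta,\hq)\}\ge\frac{\lambda^2}{4}\,\E_\theta\|\nabla\hth(X)\|^2 .$$
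\item[\bf (b)] Let $\hth$ be the posterior mean for a compactly supported probability measure $\pi$, and let $\hq_\pi$ be the Bayes predictive density. Then, both for $\tilde q=\hq_\pi$ and for $\tilde q=\hq$,
$$\int\{R_\alpha(\theta,\plug)-R_\alpha(\theta,\tilde q)\}\,\pi(d\theta)=\frac{\lambda^2r^2}{4}\int\E_\theta\|\nabla\hth(X)\|^2\,\pi(d\theta)+o(r^2).$$
\end{enumerate}
\end{theorem}
{\bf Proof.} See the Appendix.

\medskip
Since $\hq_\pi$ minimizes the Bayes risk, no construction can increase the constant $\lambda^2/4$ in (a).

\subsection{Bayesian improvements}

\begin{theorem}\label{bayes}
Let $|\alpha|<1$, and let $\Theta\subset\R^d$ be closed and non-empty.
\begin{enumerate}
\item[\bf (a)] For every predictive density $\hq$ and every $\eta>0$, there is a probability measure $\pi$ on $\Theta$ such that $A(\theta,\hq_\pi)\ge A(\theta,\hq)-\eta$ for all $\theta\in\Theta$.
\item[\bf (b)] If (\ref{eps}) holds, some admissible proper Bayes predictive density has strictly smaller risk than $\plug$ at every $\theta\in\Theta$.
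\end{enumerate}
\end{theorem}
{\bf Proof.} {\bf (a)} Let $p=1/\lambda$. For a finite non-zero measure $\pi$ on $\Theta$, set
$$F_\pi(x)=\int\phi(x-\theta)\,q(\cdot|\theta)^\lambda\,\pi(d\theta)\in L^p(dy).$$
By H\"older's inequality, the essentially unique Bayes rule is $\hq_\pi=F_\pi^p/\|F_\pi\|_p^p$. Moreover,
\begin{align*}
J(\pi)&:=\int\{A(\theta,\hq_\pi)-A(\theta,\hq)\}\,\pi(d\theta)\\
&\phantom{:}=\int\Big\{\|F_\pi(x)\|_p-\int\hq(y;x)^\beta F_\pi(x)(y)\,dy\Big\}dx,
\end{align*}
and the last integrand is non-negative.

The map $\theta\mapsto\phi(x-\theta)q(\cdot|\theta)^\lambda$ is continuous into $L^p$ and vanishes at infinity. So if $\pi_n\to\pi$ vaguely with bounded masses, then $F_{\pi_n}(x)\to F_\pi(x)$ in $L^p$ for each $x$. Fatou's lemma then gives $J(\pi)\le\liminf J(\pi_n)$.

Fix $\theta_0\in\Theta$ and minimize $J(\pi)+\eta\,\pi(\Theta)$ over finite measures $\pi\ge\delta_{\theta_0}$. A minimizing sequence has bounded masses, so it has a vague limit point $\pi$, and this is a minimizer. For $\theta\in\Theta$ and $s>0$, let $\pi_s=\pi+s\delta_\theta$. Minimality, followed by the Bayes property of $\hq_\pi$, gives
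$$J(\pi)-\eta s\le J(\pi_s)\le J(\pi)+s\{A(\theta,\hq_{\pi_s})-A(\theta,\hq)\}.$$
Hence $A(\theta,\hq_{\pi_s})\ge A(\theta,\hq)-\eta$. As $s\to0$, we have $\hq_{\pi_s}(\cdot\,;x)\to\hq_\pi(\cdot\,;x)$ in $L^1$ for each $x$, so the affinities converge. Normalizing $\pi$ does not change $\hq_\pi$, and (a) follows.

{\bf (b)} For $c^2=1+s$, a Gaussian integral gives
\begin{equation}\label{expand}
A(\theta,q_{\hth,c})=\rho(s)\,\E_\theta\,e^{-\kappa Z/(1+\lambda s)},\qquad\rho(s)=\Big\{\frac{(1+s)^\lambda}{1+\lambda s}\Big\}^{d/2}.
\end{equation}
Here $\rho(s)<1$ for $s\neq0$, and $1-\rho(s)=O(s^2)$. Using $e^z\ge1+z$, we get for $s>0$ and $\theta\in\Theta$,
$$A(\theta,q_{\hth,c})-A(\theta,\plug)\ge\rho(s)\frac{\kappa\lambda s}{1+\lambda s}\,\epsilon-\{1-\rho(s)\}.$$
The right side is free of $\theta$ and positive for small $s$. Apply (a) to $q_{\hth,c}$, with $\eta$ smaller than this quantity. The resulting rule is admissible because it is the essentially unique Bayes rule and the risk is bounded. \qed

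\medskip
Applied to $\hq^{\,\circ}$, part (a) also shows that proper Bayes densities meet the guarantee (\ref{gainbound}) to within any $\eta>0$, uniformly on $\Theta$.

\subsection{Examples}

\begin{example}
Let $\hth(X)=X$. As a function of $x$, the weight in (\ref{omega}) is proportional to a normal density with mean $w/(1+\lambda t)$. Thus $\mu(t,w)=w/(1+\lambda t)$. In the linear equation of Remark \ref{explicit}, the process $(x+\lambda U_t)/(1+\lambda t)$ has differential $\lambda\,dB_t/(1+\lambda t)$. It follows that
$$\plug^{RB}\sim N_d\big(X,(1+\lambda r)\sigma_Y^2I_d\big).$$
This is the best equivariant density (Ghosh, Mergel and Datta, 2008). In this case the operation finds the optimal expansion exactly, for all $\alpha$ and $r$.
\end{example}

\begin{example}\label{ex2}
Let $d=1$ and $\Theta=\R$, and let $\hth(x)$ be the point of $\{0,1,4,9,\ldots\}$ nearest to $x$. Then $A(k^2,\plug)\to1$ as $k\to\infty$. By (\ref{expand}), $A(\theta,q_{\hth,c})\le\rho(c^2-1)<1$ for all $\theta$ and all $c\ne1$. So no $q_{\hth,c}$ dominates the plug-in density, although $\hth$ is not constant. Theorems \ref{RB} and \ref{gain} both give a strict improvement at every $\theta$.
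\end{example}

\begin{example}\label{ex3}
We first bound the gain of any expansion. Let $S=\E_\theta\|\hth(X)-\theta\|^2$, $c^2=1+s\ge1$ and $\tau=s/(1+\lambda s)$. The derivative of $z\mapsto\log\E_\theta e^{-zZ}$ is at least $-\E_\theta Z=-rS$ for $z\ge0$. Also,
$$-\frac2d\,\frac{\partial}{\partial s}\log\rho(s)=\frac{\beta\lambda s}{(1+s)(1+\lambda s)}\ge\frac{\beta\lambda^2s}{(1+\lambda s)^3}=\beta\lambda^2\,\tau\,\frac{\partial\tau}{\partial s}.$$
From (\ref{expand}) we conclude that
\begin{equation}\label{ceiling}
\log\frac{A(\theta,q_{\hth,c})}{A(\theta,\plug)}\le\beta\lambda^2\Big(\frac{rS\tau}{2}-\frac{d\tau^2}{4}\Big)\le\frac{\beta\lambda^2r^2S^2}{4d},
\end{equation}
even if $c$ is chosen with knowledge of $\theta$.

Now fix $\alpha$ and $r$, and let $\hth$ be soft thresholding at level $\sqrt{2\log d}$. Let $\theta$ have $k=\lceil d^{1/3}\rceil$ non-zero coordinates. The usual risk bounds (Donoho and Johnstone, 1994) give $S=O(k\log d)$. The matrix $\E_{Q_\theta}\nabla\hth$ is diagonal, with entries $Q_\theta(|X_i|>\sqrt{2\log d})$, so $D\ge k/2$ when the non-zero coordinates are large enough. As $d\to\infty$, the bound (\ref{ceiling}) tends to zero. Corollary \ref{dof} instead guarantees a gain of order at least $d^{1/3}/\log d$, from a density that also improves on $\plug$ at every other $\theta$.
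\end{example}

\section{Concluding remarks}

The deficiency of normal plug-in densities under $\alpha$-divergence loss can be traced to one cause: their drift is not a function of $X+\lambda B_t$. Weighted averaging given this statistic corrects the defect for any positive predictive density. The same viewpoint explains why reverse Kullback--Leibler loss is exceptional. At $\alpha=1$ we have $\lambda=0$, the statistic reduces to $X$, and there is nothing to average in a plug-in density.

The results have limits. The densities $\hq^{RB}$ and $\hq^{\,\circ}$ depend on $\alpha$ and on the variances, and we do not claim that they are admissible. For unbounded estimators, $\hq^{\,\circ}$ is obtained as a weak limit, and the prior in Theorem \ref{bayes} is characterized only as a minimizer. For $|\alpha|<1$, we have shown (\ref{gainbound}) to be optimal only to leading order in $r$. The best universal gain at fixed $r$ remains to be found.

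\section{Appendix}

\subsection*{Proof of Lemma \ref{mimic} for $\gamma=0$ and unbounded $u$}

For any drift $u$, the process $K=\cE(u)^\beta$ satisfies $\E K_\tau^{1/\beta}\le1$ for all stopping times $\tau\le r$. These variables are therefore uniformly integrable, also as $u$ varies. Localizing the equation for $dK_t$ gives
\begin{equation}\label{energy}
\kappa\,\E\int_0^rK_t\|u_t\|^2dt=1-\E K_r .
\end{equation}
So $\mu_t$ and $s_t:=\langle\|u_t\|^2\rangle_t=\|\mu_t\|^2+v_t$ are well defined, and $\E\int_0^rK_ts_t\,dt=\E\int_0^rK_t\|u_t\|^2dt<\infty$. Since $\min_{t\le r}K_t>0$, we have $\int_0^rs_t\,dt<\infty$ a.s.

Let $u^n=u\,1_{\{\|u\|\le n\}}$, and mark the associated objects with a superscript $n$. Write $\ell=dt\otimes P$. Since $\int_0^r\|u^n_t-u_t\|^2dt\to0$ a.s., we have $K^n\to K$ uniformly on $[0,r]$ in probability. Uniform integrability gives $K^n_r\to K_r$ in $L^1(P)$ and $K^n\to K$ in $L^1(\ell)$. By (\ref{energy}) and Scheff\'e's lemma, $K^n\|u^n\|^2\to K\|u\|^2$ in $L^1(\ell)$. As $\|u^n\|\le1+\|u^n\|^2$, also $K^nu^n\to Ku$ in $L^1(\ell)$.

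Conditioning on $(t,W_t)$ is a contraction of $L^1(\ell)$. Hence $\mu^n\to\mu$ and $s^n\to s$ in $\ell$-measure. Furthermore,
$$\int K^ns^n\,d\ell=\int K^n\|u^n\|^2d\ell\ \longrightarrow\ \int K\|u\|^2d\ell=\int Ks\,d\ell ,$$
so Scheff\'e's lemma gives $K^ns^n\to Ks$ in $L^1(\ell)$.

Pass to a subsequence along which, almost surely, $K^n\to K$ uniformly, $K^ns^n\to Ks$ in $L^1(dt)$, and $\mu^n_t\to\mu_t$ for a.e.\ $t$. Then $s^n\to s$ in $L^1(dt)$ a.s. Since $\|\mu^n\|^2\le s^n$, it follows that $\mu^n\to\mu$ in $L^2(dt)$ and $v^n\to v$ in $L^1(dt)$ a.s. Consequently,
$$\cE_r(\mu^n)^\beta e^{-\kappa\int_0^rv_t^ndt}\ \longrightarrow\ \cE_r(\mu)^\beta e^{-\kappa\int_0^rv_tdt}$$
in probability, and in $L^1(P)$ by uniform integrability. Identity (\ref{identity}) for $u^n$ thus passes to the limit for bounded $f$. Monotone convergence extends it to all $f\ge0$. \qed

\subsection*{Proof of Corollary \ref{dof}}

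All expectations here are under $Q_\theta$. Let $H=\E\nabla\hth(X)$, so that $D=\|H\|^2$. Both $H$ and $\nabla\hth$ have operator norm at most one. We follow the usual proof of the van Trees inequality. Let $f(x,w)$ be the density of $(X,W_t)$. By (\ref{tilt}),
$$H\,\nabla_x\log f(X,W_t)=-(\xi_1+\xi_2)+\frac{H(I_d+\beta\lambda t\nabla\hth)^\top\zeta}{\lambda\sqrt t},$$
where $\xi_1=H(X-\theta)$ and $\xi_2=\beta\lambda r\,H(\nabla\hth)^\top(\hth-\theta)$.

Integration by parts against the density of $X$ gives $\E[\xi_1\cdot(\xi_1+\xi_2)]=D$. The tilt in (\ref{tilt}) is decreasing in $\|\hth-\theta\|$, so $\E\|\hth-\theta\|^2\le S$. Thus
$$\E\|\xi_1+\xi_2\|^2=2D-\E\|\xi_1\|^2+\E\|\xi_2\|^2\le2D+\beta^2\lambda^2r^2S .$$
Since $\zeta$ is independent of $X$, and $(1+\beta\lambda t)^2+2\lambda^2t\le(1+\lambda t)^2$, we obtain for $t\le r$,
$$\E\|H\nabla_x\log f\|^2\le2D+\beta^2\lambda^2r^2S+\frac{(1+\beta\lambda t)^2D}{\lambda^2t}\le\frac{(1+\lambda r)^2D+\beta^2\lambda^4r^3S}{\lambda^2t}.$$
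For bounded measurable $\psi$, integration by parts in $x$ gives
$$\E[\{\hth(X)-\psi(W_t)\}\cdot H\nabla_x\log f]=-D .$$
Both integrations by parts are valid because $\hth$ is Lipschitz and the densities have Gaussian tails in $x$. Apply the Cauchy--Schwarz inequality and take the infimum over $\psi$ to get
$$m_\theta(t)\ge\frac{\lambda^2t\,D^2}{(1+\lambda r)^2D+\beta^2\lambda^4r^3S}.$$
Integrating over $t$ and using (\ref{gainbound}) gives the result. \qed

\subsection*{Proof of Theorem \ref{opt}}

{\bf (a)} Let $\mu(t,w)$ and $v(t,w)$ be the mean and total variance of $\hth$ under the weights (\ref{omega}). They do not depend on $r$. After the substitution $x=w+\lambda\sqrt t\,z$, the weights become
$$\phi(x)\,e^{-\kappa t\|\hth(x)\|^2}\,\phi\big(z+\beta\sqrt t\,\hth(x)\big).$$
As $t\to0$ and $w\to x_0$, they converge to $\phi(x_0)\phi(z)$ and are bounded by $Ce^{-\|z\|^2/4}$. At the same time, $\{\hth(x)-\hth(w)\}/(\lambda\sqrt t)$ converges to $\nabla\hth(x_0)z$ and is bounded in norm by $C\|z\|$. Hence $v(t,w)/t\to\lambda^2\|\nabla\hth(x_0)\|^2$. With $\Lambda_r=\int_0^rv(t,W_t)dt$, this gives
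$$r^{-2}\Lambda_r\to\tfrac12\lambda^2\|\nabla\hth(X)\|^2\quad\hbox{a.s.}$$

By (\ref{chain}), the risk reduction achieved by $\plug^{RB}$ is at least
$$(2\kappa)^{-1}\,\E[e_\theta\,\cE_r(\mu)^\beta(1-e^{-\kappa\Lambda_r})].$$
Under $Q_\theta$, the density of $X$ given $W_t=w$ is proportional to $\omega_t(x,w)e^{-\kappa(r-t)\|\hth(x)-\theta\|^2}$. The conditional variance of $\hth$ is therefore at least $e^{-Cr}v(t,w)$. By (\ref{gainbound}), the risk reduction achieved by $\hq^{\,\circ}$ is at least
$$\tfrac12e^{-Cr}\,\E[e_\theta N_r^\beta\Lambda_r].$$
As $r\to0$, almost surely $\cE_r(\mu)\to1$, $N_r\to1$ and $e_\theta\to\phi(X-\theta)/\phi(X)$. Fatou's lemma proves (a) in both cases.

{\bf (b)} Differentiation shows that $\nabla\hth(x)$ is the posterior covariance matrix $\Sigma=\Sigma(x)$, so the assumptions of (a) hold. Fix $x$. Under the posterior, $\xi=\theta-\hth(x)$ has mean zero and is bounded uniformly in $x$. Under the plug-in density, $\zeta=\sqrt r\,(y-\hth(x))$ is standard normal. The posterior mean of $\{q(y|\theta)/\plug(y;x)\}^\lambda$ is
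$$G(\zeta)=\int\exp\{\lambda\sqrt r\,\zeta\cdot\xi-\lambda r\|\xi\|^2/2\}\,\pi(d\theta|x).$$
Let $p=1/\lambda$, and take expectations over $\zeta$. The posterior expected affinity of $\plug$ is $\E G$. By H\"older's inequality, that of $\hq_\pi$ is $(\E G^p)^{1/p}$.

For $r\le1$, both $G$ and $1/G$ are bounded by $Ce^{C\|\zeta\|}$. A Taylor expansion in $\sqrt r$ gives, uniformly in $x$, that $\E G=1+O(r)$ and
$$\delta:=\frac{G}{\E G}-1=\frac{\lambda^2r}{2}\big(\zeta^\top\Sigma\zeta-\mathrm{tr}\,\Sigma\big)+O\big(r^{3/2}e^{C\|\zeta\|}\big).$$
Thus $\E\delta=0$, $\E\delta^2=\frac12\lambda^4r^2\|\Sigma\|^2+O(r^{5/2})$, and $\E(1+\delta)^p=1+\frac12p(p-1)\E\delta^2+O(r^3)$. Since $p-1=\beta/\lambda$,
$$\frac{(\E G^p)^{1/p}-\E G}{2\kappa}=\frac{\lambda^2r^2}{4}\|\Sigma(x)\|^2+O(r^{5/2}),$$
uniformly in $x$. Integrating against the marginal law of $X$ proves (b) for $\hq_\pi$.

The reduction in Bayes risk achieved by $\hq$ is at most that achieved by $\hq_\pi$. Its pointwise risk reductions are non-negative, so part (a) and Fatou's lemma give the matching lower bound. \qed

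\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika}, 62, 547--554.
\item Brown, L.D., George, E.I. and Xu, X. (2008). Admissible predictive density estimation. {\it Annals of Statistics}, 36, 1156--1170.
\item Brunick, G. and Shreve, S. (2013). Mimicking an It\^o process by a solution of a stochastic differential equation. {\it Annals of Applied Probability}, 23, 1584--1628.
\item Corcuera, J.M. and Giummol\`e, F. (1999). A generalized Bayes rule for prediction. {\it Scandinavian Journal of Statistics}, 26, 265--279.
\item Donoho, D.L. and Johnstone, I.M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika}, 81, 425--455.
\item F\"ollmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In {\it Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences, 69, 156--163. Springer.
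\item Fourdrinier, D., Marchand, \'E., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. {\it Electronic Journal of Statistics}, 5, 172--191.
\item Ghosh, M., Mergel, V. and Datta, G.S. (2008). Estimation, prediction and the Stein phenomenon under divergence loss. {\it Journal of Multivariate Analysis}, 99, 1941--1961.
\item Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. {\it Probability Theory and Related Fields}, 71, 501--516.
\item Kamiya, K. (2026). Bayes prior selection by alpha divergence. arXiv:2612.19966.
\item Komaki, F. (1996). On asymptotic properties of predictive distributions. {\it Biometrika}, 83, 299--313.
\item Komaki, F. (2011). Bayesian predictive densities based on latent information priors. {\it Journal of Statistical Planning and Inference}, 141, 3705--3715.
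\item Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. {\it IEEE Transactions on Information Theory}, 50, 2708--2726.
\item L'Moudden, A. and Marchand, \'E. (2018). On predictive density estimation under $\alpha$-divergence loss. arXiv:1806.02600.
\item Maruyama, Y. and Ohnishi, T. (2016). Harmonic Bayesian prediction under $\alpha$-divergence. arXiv:1605.05899.
\end{description}}

\end{document}
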